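\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{How Many Conformists Make a\\ Random Roommates Instance Solvable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\sc Stable Roommates} instance with uniformly random preferences typically has no stable matching. Glitzner, Kwanashie and Manlove proposed a weaker requirement. Some agents are \emph{conformists}, who never initiate a deviation, and a matching is \emph{deviator-stable} if each of its blocking pairs consists of two conformists. Deciding whether such a matching exists is {\sf NP-complete}. How many conformists does a typical instance need?

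We determine the threshold for an even number $n$ of agents with uniformly random complete preferences, when the conformists are fixed independently of the preferences. With $o(n/\log n)$ conformists, with high probability no deviator-stable matching exists. With $\omega(n/\log n)$ conformists, a randomised polynomial-time algorithm finds one with high probability. With $\gamma n/\log n$ conformists, for a small constant $\gamma$, the probability of existence is of order $\sqrt\gamma$ for large $n$. The proofs also cover stability with free edges. In particular, if each pair of agents is independently unable to block with probability $\varepsilon$, then the threshold for a socially stable matching is $\varepsilon=1/\log^2 n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the {\sc Stable Roommates} problem, each of $n$ agents ranks all the others. The aim is to pair them up so that no two agents prefer each other to their partners. Gale and Shapley \cite{GS} observed that this can be impossible, and Irving \cite{Irving} showed how to recognise the solvable instances efficiently. Anyone who runs a matching scheme will then want to know how often the bad case occurs.

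\textbf{Question:} Does a typical instance admit a stable matching?

For uniformly random preferences it does not. Chin and Michelen \cite{CM} proved that the probability of solvability is at most $n^{-1/17}$ for large even $n$. A large market of this kind therefore has to tolerate some blocking pairs.

Glitzner, Kwanashie and Manlove \cite{GKM} suggested a way to decide which ones. A blocking pair does harm only if one of its members takes the initiative. They divide the agents into \emph{deviators}, who do so, and \emph{conformists}, who do not, and they ask for a matching in which no deviator blocks. They show that the existence problem is {\sf NP-complete}, even for complete lists. They also give algorithms for instances with few deviators or with very short lists. These are worst-case results, and they leave open whether the relaxation usually restores existence.

\textbf{Question:} How many conformists does a typical instance need in order to admit a matching in which no deviator blocks, and can such a matching then be found efficiently?

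\subsection{Our Contributions}

Suppose that $n$ is even, that preferences are complete and uniformly random, and that $c$ conformists are fixed independently of the preferences. We show that the threshold is $c=n/\log n$ (Corollary \ref{cor:conf}).
\begin{itemize}
\item If $c=o(n/\log n)$, then with high probability every matching has a blocking deviator.
\item If $c=\omega(n/\log n)$, then with high probability a randomised polynomial-time algorithm finds a perfect matching with no blocking deviator.
\item If $c\sim\gamma n/\log n$ for a small constant $\gamma$, then for large $n$ the probability of existence lies between two constant multiples of $\sqrt\gamma$. So the transition is gradual.
\end{itemize}
Thus a vanishing fraction of conformists suffices. The threshold is nevertheless far above what counting suggests: the \emph{expected} number of deviator-stable matchings is already superpolynomial when $c=n^{0.6}$ (Remark \ref{rm:mean}).

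We prove both directions for a fixed set $F$ of pairs that are allowed to block. The critical size of $F$ is $n^2/\log^2n$. The positive result (Theorem \ref{thm:many}) needs no assumption on the shape of $F$. The negative result (Theorem \ref{thm:few}) also assumes a bound on its degrees. This gives the threshold for social stability on a random social network (Corollary \ref{cor:social}). We do not determine the exact limiting probability inside the critical window, and we have not optimised the constants.

Here is the reason for the logarithm, stated informally. The obstacles to stability are the odd cycles of a stable partition, some of which have bounded length. To break such a cycle, an outside agent must be pushed down its list until it proposes to the cycle. With $\alpha n$ conformists we can start about $\alpha^2n$ chains of proposals. These run into each other after moving about $\alpha n$ agents. Each further $\alpha n$ agents multiply, by a constant factor, the number of changes that are needed to push one chosen agent. There is room for only $O(\log n)$ such multiplications, so the fraction of agents within reach is of order $\alpha\log n$.

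\subsection{Structure of the Paper}

Section \ref{sec:background} contains definitions and related work. Section \ref{sec:plant} describes a random instance as seen from one of its stable partitions. We prove the negative result in Section \ref{sec:few} and give the algorithm in Section \ref{sec:many}. Section \ref{sec:conclusion} summarises the results and lists open questions.

\section{Background}
\label{sec:background}

\subsection{Formal Definitions}

\begin{definition}[Random instance]
Let $A=\{1,\dots,n\}$, and let $X_{ij}$, for $i\ne j$, be independent and uniform on $[0,\sqrt n]$. In the \emph{random instance} $I$, agent $i$ prefers $j$ to $k$ if $X_{ij}<X_{ik}$, and prefers any partner to none. We call $(X_{ij},X_{ji})$ the \emph{point} of the pair $\{i,j\}$. For $S\subseteq A$, the instance $I-S$ is obtained by deleting the agents of $S$.
\end{definition}

\begin{definition}[$F$-stability]
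A pair \emph{blocks} a matching if its members prefer each other to their situations in the matching. Let $F$ be a set of pairs, called \emph{free}. A matching is \emph{$F$-stable} if all its blocking pairs are free. If $F$ consists of all pairs inside a set of conformists, an $F$-stable matching is called \emph{deviator-stable}.
\end{definition}

The set $F$ may depend on $n$, but not on the preferences. Unless we say otherwise, $n$ is even. Pairing up unmatched agents creates no blocking pair, so if an $F$-stable matching exists then a perfect one does.

\begin{definition}[Stable patterns]
A \emph{pattern} is a permutation $\Pi$ of $A$ in which every cycle has length $2$ or odd length at least $3$. We write $R$ for the set of agents in odd cycles, $V=A\setminus R$, and $M$ for the perfect matching of $V$ formed by the cycles of length $2$. Put $x_i=X_{i,\Pi^{-1}(i)}$ and $x(S)=\sum_{i\in S}x_i$. The pattern is \emph{stable} if $X_{s,\Pi(s)}<x_s$ for all $s\in R$, and no pair has both $X_{ij}<x_i$ and $X_{ji}<x_j$.

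An \emph{arc} is an ordered pair $(i,j)$ with $X_{ij}>x_i$ and $X_{ji}<x_j$. Its \emph{head} is $j$.
\end{definition}

Stable patterns are Tan's \emph{reduced stable partitions}, except that the latter may also have one fixed point, an agent that is its own predecessor and ranks itself last. Tan \cite{Tan} proved that every instance has a reduced stable partition, that all of them have the same odd cycles, and that an instance with an even number of agents is solvable exactly when there are no odd cycles. We write $\Pi(I)$ for the lexicographically first reduced stable partition of $I$.

Logarithms are natural. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$, and \emph{with overwhelming probability} (w.o.p.) if it is $1-n^{-\omega(1)}$. Throughout, $\gamma>0$ is a constant, and
\[
\alpha=\gamma/\log n,\qquad L=2\log n .
\]
Our bounds are expressed through the function
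\[
\Psi(\lambda)=\exp\Big(-\sum_{k\ge3\text{ odd}}\frac{(1+\lambda)^{-2k}}{k}\Big)=e^{\rho}\sqrt{\frac{1-\rho}{1+\rho}},\qquad\text{where }\rho=(1+\lambda)^{-2}.
\]
It satisfies $\Psi(\lambda)\sim e\sqrt\lambda$ as $\lambda\to0$, and $\Psi(\lambda)=1-O(\lambda^{-6})$ as $\lambda\to\infty$.

\subsection{Related Work}

Deviator-stability was introduced in \cite{GKM}. As noted there, it is a special case of stability with free edges, for which Cechl\'arov\'a and Fleiner \cite{CF} proved {\sf NP-completeness}. It is also a special case of the social stability of Askalidis et al.\ \cite{AIKMP}. We know of no earlier threshold result for these notions in random roommates instances.

Without free pairs, Pittel \cite{P93} showed that the expected number of stable matchings tends to $e^{1/2}$. Pittel and Irving \cite{PI} bounded the probability of solvability away from $1$, Mertens \cite{Mertens} conjectured that it has order $n^{-1/4}$, and Chin and Michelen \cite{CM} proved that it tends to $0$. Pittel \cite{P19} showed that the expected number of reduced stable partitions has order $n^{1/4}$, that few agents have more than one stable predecessor, and that w.h.p.\ some matching has at most $n^{3/4+o(1)}$ blocking pairs. The last result gives no control over \emph{which} pairs block, and that is the issue here. Pittel and Rudov \cite{PR} estimated the expected number of bipartite matchings that are stable up to switching costs.

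Several of our tools come from elsewhere. Lemma \ref{lem:plant} is a reformulation of estimates of Pittel \cite{P19}, and the idea of working conditionally on one stable solution is central to \cite{CM}. Restarting proposals from a stable solution goes back to McVitie and Wilson \cite{MW}, and deferred decisions to Knuth \cite{Knuth}. The argument of Section \ref{sec:contract} is modelled on the tree contraction of Miller and Reif \cite{MR}. The cones of Section \ref{sec:many} resemble the query trees of local algorithms \cite{NO}.

\section{Planting a Stable Partition}
\label{sec:plant}

The \emph{planted distribution} $\PP^*$ is defined in three steps. First, choose a pattern $\Pi$ with probability proportional to $w(\Pi)=e^{n/2}n^{-(n+|R|)/2}$. Second, choose the $x_i$ independently, with density $e^{-t}$ for $i\in V$ and density $te^{-t}$ for $i\in R$. Third, choose the remaining entries of $X$ uniformly, subject to $\Pi$ being stable. (If some $x_i$ exceeds $\sqrt n$, choose them arbitrarily.) Given $\Pi$ and $x$, the points of the pairs that are not adjacent in $\Pi$ are independent, and each is uniform outside its \emph{box} $[0,x_i]\times[0,x_j]$.

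\begin{lemma}
\label{lem:plant}
Let $n$ have either parity. For any property $\mathcal B$ of $(\Pi,X)$, the expected number of stable patterns of $I$ with property $\mathcal B$ is $O(n^{1/4})\,\PP^*(\mathcal B)$. W.h.p.\ the stable partitions of $I$ have no fixed point.
\end{lemma}
\begin{proof}
Put $s=x(A)$ and $q=\sum_ix_i^2/n$. The density of the event that $\Pi$ is stable with values $x$ is
\[
n^{-(n+|R|)/2}\prod_{i\in R}x_i\prod(1-x_ix_j/n),
\]
where the last product is over pairs not adjacent in $\Pi$. Since $\log(1-t)\le-t-t^2/2$, that product is at most $\exp(-s^2/(2n)+9q/4-q^2/4)=O(e^{n/2-s})$. So the density is $O(w(\Pi))$ times the planted density of $x$.

The patterns with $|R|=m$ have total weight at most $p_mw_m$. Here $p_m=O((m+1)^{-1/2})$ is the fraction of permutations of $m$ elements with only odd cycles, and
\[
w_m=\frac{n!}{(n-m)!!}\,e^{n/2}n^{-(n+m)/2}.
\]
We have $w_{m+2}/w_m=1-m/n$, and the first term ($w_0$ or $w_1$) tends to $\sqrt2$ by Stirling's formula. Hence $w_m=O(e^{-m^2/(4n)})$, and the total weight is $O(n^{1/4})$.

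If $h$ is a fixed point, then $I-\{h\}$ has a stable pattern with $X_{jh}>x_j$ for all $j$. By the first part, the probability that this happens for some $h$ is $O(n^{5/4})(1+n^{-1/2})^{-(n-1)}=o(1)$.
\end{proof}

The same proof applies if $\mathcal B$ involves additional random choices. So a statement that fails with planted probability $o(n^{-1/4})$ holds w.h.p.\ for \emph{all} stable patterns of $I$.

Call $(\Pi,x)$ \emph{typical} if $|R|\le\sqrt n\log n$, there are at most $\log^2n$ odd cycles, and
\[
\max_ix_i\le L,\qquad |x(V)-n|\le\frac n{\log n},\qquad\sum_{j\in V}x_j^2\le2n+\frac n{\log n},\qquad\sum_{j\in V}e^{x_j/3}\le2n .
\]
This fails with planted probability $O(n^{-0.9})$. The bound on $|R|$ follows from the estimate for $w_m$. The sum of $2^{\text{number of cycles}}$ over all permutations of $m$ elements is $(m+1)!$, so $2^{\text{number of odd cycles}}$ has planted mean $O(n)$. The other conditions follow from the union bound and Chebyshev's inequality. By Jensen's inequality, the last condition gives
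\begin{equation}
\label{eq:small}
x(J)\le3|J|\log(2n/|J|)\qquad\text{for all non-empty }J\subseteq V.
\end{equation}
We also write $f_i=x(\{j\in V:\{i,j\}\in F\})/n$. This is roughly the probability that an arc leaving $i$ is free.

\begin{remark}
\label{rm:mean}
With a set $C$ of $c\ge n^{0.6}$ conformists, the expected number of deviator-stable matchings is at least $\exp((\frac12-o(1))c^2/n)$. Indeed, given $x$, a perfect matching is more likely to be deviator-stable than stable by the factor $\prod(1-x_ix_j/n)^{-1}$, taken over the pairs in $C$ that are not matched together. The expected number of stable matchings tends to $e^{1/2}$ \cite{P93}. By Lemma \ref{lem:plant}, all but $o(1)$ of this comes from typical ones with $x(C)\sim c$.
\end{remark}

\section{Few Conformists Do Not Suffice}
\label{sec:few}

Put $K=250000$ and $\gamma_0=1/(20K)$.

\begin{theorem}
\label{thm:few}
Let $n$ be even, $0<\gamma\le\gamma_0$ and $\alpha=\gamma/\log n$. Suppose that $|F|\le\alpha^2n^2/2$ and that every agent lies in at most $\alpha n$ free pairs. Then the random instance has an $F$-stable matching with probability at most $\Psi(3K\gamma)+o(1)$.
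\end{theorem}

We keep these hypotheses throughout the section and put $\lambda=K\gamma\le1/20$. In this section, typicality also includes the following three conditions:
\[
\max_if_i\le2\alpha,\qquad\sum_if_i\le2\alpha^2n,\qquad|M\cap F|\le\alpha^2n .
\]
The first holds w.o.p.\ by Chernoff's bound. The other two quantities have variance $O(n)$, and their means are at most about half of the stated bounds. So the failure probability is still $O(n^{-0.9})$.

Given a stable pattern, call a matching $N$ \emph{admissible} if it covers $V$ and every blocking pair of two matched agents is free. Put $y_i=X_{i,N(i)}$ if $i$ is matched, and $y_i=0$ otherwise. Perfect $F$-stable matchings are admissible. The main step is to show that all admissible matchings together push agents only a little way down their lists.

\begin{prop}
\label{prop:envelope}
W.h.p., for every stable pattern there are numbers $a_i\ge x_i$ and a set $Z\subseteq A$ with the following properties. They are determined by $F$, $\Pi$, $x$ and the arcs with head in $V$, together with their points.
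\begin{enumerate}[label=(\roman*)]
\item $\sum_i(a_i-x_i)\le2\lambda n$ and $|Z|\le n^{0.4}$.
\item Every admissible matching has $y_i\le a_i$ for all $i\notin Z$.
\item $\sum_{j\in V}\min_Ny_j\ge(1-4\lambda)n$, where $N$ ranges over the admissible matchings.
\end{enumerate}
\end{prop}

\subsection{Each Admissible Matching Is Close to the Partition}

\begin{lemma}
\label{lem:close}
W.h.p., for every stable pattern and every admissible matching, at most $\alpha^{0.3}n$ agents have $y_i>x_i$.
\end{lemma}
\begin{proof}
Call a pair \emph{close} if its point lies in $[0,\alpha^{-1/2}]^2$. In $I$, pairs are close independently with probability $1/(\alpha n)$. So w.h.p.\ at most $\alpha n$ free pairs are close. Put $k=\lceil\alpha^{0.9}n\rceil$. Any $k$ agents span at least $k^2/4$ non-free pairs, and $\binom nke^{-k^2/(4\alpha n)}\to0$. So w.h.p.\ any $k$ agents span a close non-free pair. In that case, fewer than $k$ agents have $y_i>\alpha^{-1/2}$.

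Delete from $N$ every pair that contains such an agent, an agent of $R$, or a member of a close free pair. What remains is a perfect matching of a set $V'\subseteq V$, where $|A\setminus V'|\le3k$. It has no blocking pair inside $V'$, and all its values $y_i$ are at most $L$.

Let $J=\{j\in V':y_j<x_j\}$, $m=|J|$ and $W=N(J)$. Since $\Pi$ is stable, $y_i>x_i$ for all $i\in W$. If $i\in V'$ has $y_i>x_i$, then $M(i)\in J$ or $M(i)\notin V'$. So at most $m+6k$ agents have $y_i>x_i$, and it suffices to exclude $m\ge\alpha^{0.4}n$. We do so under $\PP^*$, given a typical $(\Pi,x)$.

We have $W\subseteq M(J)\cup M(V\setminus V')$. Hence there are $e^{O(k\log(1/\alpha))}$ choices for $V'$ and, once $J$ is given, for $W$. There are $m!$ ways to match $W$ to $J$. Fix also the values $y_i$ on $W\cup J$, and put
\[
t=\frac1n\sum_{i\in W}(y_i-x_i),\qquad \beta=\sum_{j\in J}y_j+x(V'\setminus J).
\]
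The $m$ specified points have joint density at most $(n-L^2)^{-m}$. For $i\in W$ and $j\in V'$, no point has $x_i<X_{ij}<y_i$ and $X_{ji}<\min(x_j,y_j)$. For $i,j\in W$, no point lies in $(x_i,y_i)\times(x_j,y_j)$. These regions are disjoint and lie outside the boxes. So they are all empty with probability at most $\exp(-t\beta-nt^2/2+O(L^2))$.

Now integrate over $y$ and sum over $J$. For each $V'$ we obtain the bound
\[
e^{O(k\log(1/\alpha))}\int_0^\infty\frac mt\,e^{-nt^2/2}q_m(t)\,dt,\qquad q_m(t)=\sum_{|J|=m}\ \prod_{j\in J}(1-e^{-tx_j})\prod_{j\in V'\setminus J}e^{-tx_j}.
\]
Here $q_m(t)\le\min\{1,(2etn/m)^m\}$. Splitting at $t=m/(4en)$ shows that the integral is at most $2^{-m}+O(n)e^{-m^2/(32e^2n)}$. For $m\ge\alpha^{0.4}n$, the total is $e^{-\Omega(\alpha^{0.8}n)}$. Lemma \ref{lem:plant} completes the proof.
\end{proof}

\subsection{A Proposal Process}

We now construct the numbers $a_i$. Every agent $i$ acts as a proposer and has a position $a_i$, initially $x_i$. Every $j\in V$ also acts, separately, as a receiver and has a value $b_j$, initially $x_j$. A \emph{proposal} by $i$ takes the arc $(i,j)$ with $j\in V$ that has the least $X_{ij}>a_i$. It sets $a_i\gets X_{ij}$ and $b_j\gets\min(b_j,X_{ji})$. We say that $j\in V$ \emph{holds} $i$ if $\{i,j\}\notin F$, $X_{ij}=a_i$ and $X_{ji}=b_j$. An agent that is not held is \emph{loose}.

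A \emph{sweep} works as follows. Call a proposal \emph{live} if $X_{ji}$ is below the value that $b_j$ had at the start of the sweep. Put all loose agents in a queue. Each agent taken from the queue proposes until it has made a live proposal along a non-free pair. Every live proposal to $j$ adds to the queue the agent, if any, that $j$ held at the start of the sweep, unless that agent has already been queued. The sweep ends when the queue is empty.

Let $B=\sum_{j\in V}b_j$, and let $B_t$ be its value after round $t$. \emph{Round} $t$ consists of two sweeps, followed by single proposals until $B\le B_{t-1}/(1+\delta_t)$. A single proposal is made by a loose agent or, if there is none, by an agent that has never proposed. All choices follow the order of the agents' labels. We run $T$ rounds, where
\[
t_1=\lceil(\log\log n)^2\rceil,\qquad T=t_1+\lceil500\log n\rceil,\qquad
\delta_t=\begin{cases}\alpha^{0.1}&\text{if }t\le t_1,\\100\alpha&\text{if }t>t_1.\end{cases}
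\]

We analyse the process under $\PP^*$, given a typical $(\Pi,x)$, and expose arcs only when they are needed. W.o.p.\ every agent lies on at most $4L\sqrt n$ arcs, and we stop any exposure that reveals more. A point that has not been exposed is uniform on its square, minus a region of area at most $2L\sqrt n$. This gives the following rule.
\begin{quote}
$(\ast)$ As $X_{ij}$ increases from $a_i$, arcs $(i,j)$ with $X_{ji}\in dv$, where $v<x_j$, appear at a rate between $dv/n$ and $dv/(n-2L\sqrt n)$. The exceptions are $O(L\sqrt n)$ heads, for which the rate is zero.
\end{quote}

\begin{lemma}
\label{lem:process}
W.o.p.\ the $T$ rounds are completed with at most $\lambda n$ proposals. At all times, at most $8\alpha^2n$ agents are loose, $B\ge(1-3\lambda)n$, and $\sum_i(a_i-x_i)\le2\lambda n$.
\end{lemma}
\begin{proof}
Stop the process after $\lambda n$ proposals, and let $(i_\tau,j_\tau)$ be proposal number $\tau$. We repeatedly use Azuma's inequality: w.o.p.\ a sum of polylogarithmically bounded terms is within $n^{2/3}$ of the sum of their conditional means, over every time interval.

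By $(\ast)$, $x_{j_\tau}$ has conditional mean at most $2+o(1)$, and the proposer advances by at most $1+o(1)$ on average and at most $\log^2n$ w.o.p. So the heads used have total $x$-value at most $(2+o(1))\lambda n$, and the bounds on $B$ and $\sum_i(a_i-x_i)$ follow. A proposal leaves its proposer loose only if it is free or its head has been used before. This has conditional probability at most $4\lambda$. A given held agent is displaced with probability at most $2L/n$ per proposal. Hence w.o.p.\ no agent makes more than $\log^5n$ proposals, and no agent comes near the end of its list.

Next we bound $\Phi=\sum_\tau f_{i_\tau}$. First proposals contribute at most $2\alpha^2n$. Every other proposal follows one by the same agent that either left it loose or was later displaced. The first case contributes at most $4\lambda\Phi+n^{2/3}$. In the second case, the $f$-value displaced at time $\tau$ has conditional mean at most
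\[
\frac{1+o(1)}n\sum_{\sigma<\tau}f_{i_\sigma}x_{j_\sigma}\le\frac{3\Phi+2n^{2/3}}n .
\]
So $\Phi\le2\alpha^2n+7\lambda\Phi+O(n^{2/3})$, which gives $\Phi\le4\alpha^2n$. Hence there are at most $5\alpha^2n$ free proposals. Initially at most $|R|+2\alpha^2n$ agents are loose. Their number increases only through a free proposal, or when no agent was loose. So it stays below $8\alpha^2n$.

Consider a sweep. The number of live proposals is at most the number of queued agents plus $5\alpha^2n$. The number of queued agents is at most the number of distinct heads of live proposals plus $8\alpha^2n$. So at most $13\alpha^2n$ live proposals are \emph{repeats}, meaning that their head already had a live proposal in this sweep.

The receivers that start the sweep with $b_j\ge1/4$ have total $b$-value at least $0.6n$. So after $z=20\alpha n$ proposals, at least $z/3$ of them have had a live proposal. From then on, each proposal is a repeat with probability at least $z/(13n)$. A further $z$ proposals would therefore give more than $30\alpha^2n$ repeats. Thus a sweep has at most $40\alpha n$ proposals.

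Finally, a single proposal reduces $B$ by $(1-o(1))\sum_jb_j^2/(2n)\ge1/3$ on average. So round $t$ has at most $80\alpha n+4\delta_tn$ proposals. The total is at most $(240000\gamma+o(1))n<\lambda n$, and the process is never stopped.
\end{proof}

\subsection{The Process Overtakes Every Admissible Matching}
\label{sec:contract}

Fix an admissible matching $N$. At any time, define a digraph $G$ on the agents with $y_i>a_i$. It has an edge from $i$ to $N(j)$ for every $j\in V$ such that
\begin{equation}
\label{eq:edge}
\{i,j\}\notin F,\qquad a_i\le X_{ij}<y_i,\qquad X_{ji}\le b_j .
\end{equation}
To see that $N(j)$ is a vertex, note that $\{i,j\}$ does not block $N$, so $y_j<b_j$. Moreover,
\begin{equation}
\label{eq:unused}
\text{if }y_j<b_j\text{, then }(N(j),j)\text{ is an arc that has not been proposed, so }N(j)\in G.
\end{equation}
As the process runs, $G$ only loses vertices and edges. A held vertex has an out-edge that arises from the receiver holding it. We call this edge \emph{primary}. All other edges come from arcs not yet proposed, and are \emph{secondary}.

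Fix a root $i$. Let $H_t$ be the part of $G$ that is reachable from $i$ after round $t$. Let $m_t$ be its number of vertices and $\ell_t$ its number of \emph{leaves}, which are the vertices of out-degree $0$. Put
\[
u_t=1+\sum_{v\in H_t}\max\{\deg^+(v)-1,\,0\},
\]
with $u_t=0$ if $i\notin G$. Then $u_t$ is non-increasing and $\ell_t\le u_t$. A non-root vertex $v$ is \emph{relieved} if it has a non-free arc $(v,j)$, with $j\in V$ and $a_v<X_{vj}<y_v$, such that $b_j$ fell below $X_{jv}$ during round $t$. Let $d_t$ be the number of relieved vertices of $H_t$.

\begin{lemma}
\label{lem:rake}
We have $u_{t-1}\ge u_t+d_t-\ell_t$ and $u_{t+1}\le u_t-\ell_t/2$.
\end{lemma}
\begin{proof}
A relieved vertex lost an out-edge during round $t$. Unless it is now a leaf, this reduced $u$ by at least one. This proves the first inequality.

Let $v_1\to\dots\to v_q$ be a path in $H_t$ that ends in a leaf and whose other vertices have out-degree $1$. We claim that the next two sweeps remove it from $G$. A vertex of the path with a secondary edge is loose, and proposes along the corresponding arc in the first sweep. So when the second sweep starts, no remaining vertex of the path has a secondary edge. If such a vertex $v$ is queued, it therefore proposes until $a_v\ge y_v$.

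We show by backward induction that every remaining $v_s$ is queued. This is clear if $v_s$ is loose, as $v_q$ must be. Otherwise $v_s$ is held by some $j$, and $N(j)=v_{s+1}$. By \eqref{eq:unused}, the vertex $v_{s+1}$ remains. It is queued, so it makes a live proposal to $j$, and this queues $v_s$. The claim follows.

Take a spanning out-tree of $H_t$ from the root. Extend each leaf of $H_t$ upwards in this tree through vertices of out-degree $1$ in $H_t$. This gives $\ell_t$ disjoint paths. If one contains the root, then $u_{t+1}=0$. Otherwise $\ell_t$ distinct edges that leave vertices of out-degree at least $2$ disappear, and $u$ falls by at least $\ell_t/2$.
\end{proof}

So $u$ shrinks geometrically, provided that there are many leaves or many relieved vertices. We show that this holds for almost every root, for all $N$ at once.

A \emph{configuration} after round $t$ records what $H_t$ could look like, without reference to $N$. It consists of a rooted digraph on a set of agents, with every vertex reachable from the root. Each vertex $v$ has a number $y_v>a_v$, and the vertices with an in-edge have distinct receivers $j_v\in V$. We require two things.
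\begin{itemize}
\item Each $(v,j_v)$ is an arc with $X_{vj_v}=y_v$ and $X_{j_vv}<b_{j_v}$. We call it the \emph{final arc} of $v$.
\item The receivers $j$ that satisfy \eqref{eq:edge} for $v$ are exactly the $j_w$ with $v\to w$.
\end{itemize}
The parameters $m,\ell,u,d$ are defined as above. A non-empty $H_t$ is a configuration, with $j_v=N(v)$. A configuration is \emph{bad} if $m\le\delta_t^3n$ and one of the following holds:
\[
\text{(B1)}\quad\ell\le u/100\ \text{ and }\ d\le u;\qquad\qquad\text{(B2)}\quad m\ge\alpha^3n\ \text{ and }\ u+d\le\alpha^6n .
\]
Let $Z$ be the set of roots of bad configurations, over all rounds $1\le t\le T$.

\begin{lemma}
\label{lem:bad}
$\PP^*(|Z|>n^{0.4})=O(n^{-0.38})$.
\end{lemma}
\begin{proof}
Condition on a history up to the end of round $t$ that satisfies the bounds of Lemma \ref{lem:process}. Write $\delta=\delta_t$ and $\varphi=8(m/n)\log(2n/m)$. We identify configurations that differ only in the number $y$ at the root. We claim that the expected number with parameters $m,\ell,u,d$ is at most
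\begin{equation}
\label{eq:count}
4mn\,e^{-\delta m/4}\,(16/\delta)^{u+d}\,\varphi^{u-\ell}.
\end{equation}

\emph{Probabilities.} At each vertex $v$, expose the arcs of its secondary edges in order, and then its final arc. Each must appear before any further non-free arc $(v,j')$ with $X_{j'v}<b_{j'}$. The non-free heads have total $b$-value at least $B_t-2\alpha n$. So by $(\ast)$, a prescribed head $j$ has conditional probability at most
\[
\pi_j=(1+3\alpha)\,b_j/B_t .
\]
If $v$ is neither the root nor relieved, then its final arc must also beat the non-free arcs that lie below the values $b_{j'}$ of the previous round. We may then replace $B_t$ by $B_{t-1}$, which gains a factor $1/(1+\delta)$. Summing over the set of relieved vertices gives a factor of at most $\binom md(1+\delta)^{d+1-m}$.

\emph{Counting.} Put $h=u-1$. Suppose that $q$ vertices are loose. Let $\iota=1$ if the root has no in-edge, and $\iota=0$ otherwise. The $m-q$ primary edges end at distinct vertices, and there are $q+h-\ell$ secondary edges. Exactly $q-\iota$ vertices have an in-edge but no primary in-edge. Designate one secondary in-edge for each of them. This leaves $h-\ell+\iota$ undesignated secondary edges.

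Label the vertices $1,\dots,m$ with the root first, which overcounts by $(m-1)!$. The numbers of choices are at most:
\begin{itemize}
\item $\binom mq2^q$ for the loose vertices and the leaves among them;
\item $m!/q!$ for the ends of the primary edges;
\item $\binom{m+h}h$ for the out-degrees;
\item $2^{q+h-\ell}q!$ for the designated edges.
\end{itemize}
Given the receivers $j_v$, the sum of $\pi_{j_w}$ over the possible ends $w$ of an undesignated edge is at most $\varphi/2$, by \eqref{eq:small}. Next we sum over the receivers. Each contributes $\sum_j\pi_j=1+3\alpha$, or $\sum_j\pi_j^2\le3/n$ if its vertex has a designated in-edge. The agent at a held vertex is determined by the receiver at the end of its primary edge. The agent at a loose vertex can be chosen in at most $8\alpha^2n$ ways. Apart from the factor for relieved vertices, the product is at most
\[
m\binom mq(96\alpha^2)^q(1+3\alpha)^m\binom{m+h}h\,n^{\iota}\varphi^{h-\ell+\iota}.
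\]
Since $\varphi\ge1/n$, we have $n^\iota\varphi^{h-\ell+\iota}\le n\varphi^{u-\ell}$. Sum over $q$ and $\iota$, and use $(1+4\alpha)/(1+\delta)\le e^{-\delta/2}$. Finally, bound both remaining binomial coefficients by $\binom ps\le(1+z)^pz^{-s}$ with $z=\delta/8$. This proves \eqref{eq:count}.

For $m\le\delta^3n$ we have $256\,\delta^{-2}\varphi^{0.99}=o(1)$. So the sum of \eqref{eq:count} over the parameters in (B1) is
\[
O\Big(\sum_mmn\,e^{-\delta m/4}\delta^{-2}\varphi^{0.99}\Big)\le n^{0.01+o(1)}.
\]
In (B2), each term is $e^{-\Omega(\alpha^4n)}$. Now sum over $t$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:envelope}]
By Lemma \ref{lem:plant}, w.h.p.\ every stable pattern is typical, satisfies the conclusions of Lemmas \ref{lem:close} and \ref{lem:process}, and has $|Z|\le n^{0.4}$. Let $a_i$ be the final positions. Then (i) holds.

Fix an admissible $N$ and a root $i\notin Z$. Suppose that $H_t$ is non-empty and $m_t\le\delta_t^3n$. Then (B1) fails, so either $\ell_t>u_t/100$, or $\ell_t\le u_t/100$ and $d_t>u_t$. In both cases $u_t\le100n$, and Lemma \ref{lem:rake} gives
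\begin{equation}
\label{eq:decay}
u_{t+1}\le0.995\,u_{t-1}.
\end{equation}
By Lemma \ref{lem:close}, this applies for $1\le t\le t_1$. Hence $u_{t_1-1}\le\alpha^6n/2$ for large $n$. Lemma \ref{lem:rake} and $\ell\le u$ give $d_{t_1}\le u_{t_1-1}$. Since (B2) fails, it follows that $m_{t_1}<\alpha^3n$. So \eqref{eq:decay} also applies in all later rounds, and $u_T<1$. Thus $i$ has left $G$, which proves (ii).

By \eqref{eq:unused} and (ii), the final values satisfy $y_j\ge b_j$ unless $j$ is the head of an arc from $Z$. Such heads have total $x$-value at most $4L^2n^{0.9}$. Now (iii) follows from $B\ge(1-3\lambda)n$.
\end{proof}

\subsection{Short Odd Cycles Are Out of Reach}

Short odd cycles occur with constant probability, so here we cannot afford the factor $n^{1/4}$ of Lemma \ref{lem:plant}. We treat them directly. The next lemma does not involve $F$.

\begin{lemma}
\label{lem:cycles}
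Fix $k_0\ge3$ and $\theta>0$. Let $S_0$ be the union of the odd cycles of $I$ of length at most $k_0$.
\begin{enumerate}[label=(\roman*)]
\item $|S_0|$ is bounded in probability. W.h.p.\ the cycles on $S_0$ together with $\Pi(I-S_0)$ form a stable pattern of $I$.
\item With $Q$ ranging over the odd cycles of $I$,
\[
\EE\prod_{|Q|\le k_0}(1-e^{-\theta x(Q)})\to\exp\Big(-\sum_{\substack{3\le k\le k_0\\k\text{ odd}}}\frac{(1+\theta)^{-2k}}k\Big),\qquad\EE\prod_Q(1-e^{-\theta x(Q)})\to\Psi(\theta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\notin S$, let $x_i^S$ be the least predecessor value of $i$ over the reduced stable partitions of $I-S$. If $S$ is a union of odd cycles of $I$, then each such partition consists of the other odd cycles and a matching of $V$ that is admissible for $F=\varnothing$. Apply Proposition \ref{prop:envelope}(iii) with arbitrarily small $\gamma$. It shows that, for some $\eta=\eta(n)\to0$, the following event $\mathcal G$ holds w.h.p.: there is no fixed point, and $\sum_{i\notin S}x_i^S\ge(1-\eta)n$ for every union $S$ of odd cycles.

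Prescribe disjoint oriented odd cycles with union $S$. The probability that their members have predecessor values in $dx$ and prefer their successors is $\prod_{s\in S}x_s\,dx_s/n$. Condition on this and on $I-S$.
\begin{itemize}
\item If these are odd cycles of $I$, then no $s\in S$ and $i\notin S$ have $X_{si}<x_s$ and $X_{is}<x_i^S$. So the probability that they are odd cycles of $I$ and that $\mathcal G$ holds is at most $e^{-(1-\eta)x(S)}$.
\item Suppose that $|S|$ and $x(S)$ are bounded. By Lemma \ref{lem:plant}, $\Pi(I-S)$ is w.h.p.\ a typical pattern. In that case, it forms a stable pattern together with the prescribed cycles with probability $(1+o(1))e^{-x(S)}$.
\end{itemize}
There are at most $n^k/k$ oriented cycles of length $k$, and asymptotically this many when $k$ is fixed.

Consider the points $(|Q|,x(Q))$ in a bounded window. All moments of their number are bounded, by the factor $\prod x_s\,dx_s/n$ alone. So the complement of $\mathcal G$ contributes $o(1)$ to each moment. By the two estimates, the factorial moments converge to those of a Poisson process with intensity
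\[
\frac1k\cdot\frac{z^{2k-1}e^{-z}}{(2k-1)!}\,dz\qquad(k\ge3\text{ odd}).
\]
The first estimate holds for all lengths and all values. It shows that short cycles with large $x(Q)$ are unlikely. It also shows that
\[
\EE\Big[\mathbf 1_{\mathcal G}\sum_{|Q|>k_0}e^{-\theta x(Q)}\Big]\le\sum_{k>k_0}(1+\theta-\eta)^{-2k}/k .
\]
This proves (ii) and the bound on $|S_0|$.

The two estimates agree asymptotically. So for each fixed size of tuple, the expected number of tuples of odd cycles in the window that do not combine with $\Pi(I-S)$ into a stable pattern is $o(1)$. This proves the rest of (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Fix $k_0$, and let $\Pi$ be the pattern in Lemma \ref{lem:cycles}(i). Take $a$ and $Z$ from Proposition \ref{prop:envelope}, and redefine $a_i=\sqrt n$ for $i\in Z$. Then w.h.p.\ $\sum_i(a_i-x_i)\le(2\lambda+o(1))n$, and every admissible matching has $y_i\le a_i$ for all $i$. Say that an odd cycle $Q$ is \emph{reached} if there is an arc $(i,s)$ with $s\in Q$ and $X_{is}\le a_i$.

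By symmetry, w.h.p.\ $S_0$ contains no free pair. Suppose that some $Q\subseteq S_0$ is not reached, and that $N$ is a perfect $F$-stable matching. If $s\in Q$ has $y_s<x_s$, then $N(s)=\Pi(s)$, as otherwise $(N(s),s)$ would be an arc reaching $Q$. If $s\in Q$ has $y_s>x_s$, then its predecessor $p$ is not matched to $s$. So $y_p\ge x_p>X_{ps}$, and the non-free pair $\{p,s\}$ blocks $N$. Hence every member of $Q$ is matched to a neighbour on $Q$. This is impossible, because $|Q|$ is odd.

It remains to bound the probability that all short cycles are reached. Condition on $S_0=S$, on its cycles and their points, on $I-S$, and on the stability of $\Pi$. Odd cycles are common to all stable partitions. So this conditioning restricts the other points at $S$ only by keeping them outside their boxes. Condition also on the arcs from $S$ into $V$, which determines $a$.

Assume that $(\Pi,x)$ is typical and that the bound on $\sum_i(a_i-x_i)$ holds. With probability $1-o(1)$ there is no arc inside $S$. The pairs with $s\in S$ and $i\notin S$ give reaching arcs independently, each with probability at most $(1+o(1))x_s(a_i-x_i)/n=o(1)$. So all short cycles are reached with conditional probability at most $\prod_{|Q|\le k_0}(1-e^{-3\lambda x(Q)})+o(1)$. Apply Lemma \ref{lem:cycles}(ii) and let $k_0\to\infty$.
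\end{proof}

\section{An Efficient Algorithm Above the Threshold}
\label{sec:many}

\begin{theorem}
\label{thm:many}
Let $n$ be even, $\gamma>0$ and $\alpha=\gamma/\log n$, and suppose that $|F|\ge(1-o(1))\alpha^2n^2/2$. Define $\lambda>0$ by $\lambda\sqrt{1+8\lambda}=\gamma/5000$. Then a randomised polynomial-time algorithm finds a perfect $F$-stable matching of the random instance with probability at least $\Psi(\lambda)-o(1)$.
\end{theorem}

The algorithm runs many chains of proposals, in the hope that every odd cycle is reached. It then keeps only the few proposals that were needed for this. Finally, it pairs up the agents that these proposals leave unmatched.

Put $\kappa=1/(1+8\lambda)$ and $r=\lfloor\kappa\alpha^2n/4\rfloor$. In this section, typicality means the conditions of Section \ref{sec:plant} together with the following two:
\begin{itemize}
\item at least $r$ free pairs of $M$ have a member $j$ with $x_j\le\kappa$;
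\item $\sum_{j\in V}x_jf_{M(j)}\ge\alpha^2n/2$.
\end{itemize}
Given $|R|\le\sqrt n\log n$, these quantities have means at least $0.3\kappa\alpha^2n$ and $(1-o(1))\alpha^2n$, and variances $O(n)$. So typicality again fails with planted probability $O(n^{-0.9})$.

\subsection{The Algorithm}

The algorithm gives up whenever an instruction cannot be carried out.

\paragraph{Preparation.} Sample values $X_{ij}$ that are consistent with the given rankings. Polynomially many bits of precision suffice. Compute $\Pi=\Pi(I)$ by listing the reduced stable partitions, which takes polynomial time per partition \cite{GM}. Give up if there are more than $n$ of them. By Lemma \ref{lem:plant}, this has probability $o(1)$.

To obtain exact independence, we add \emph{dummy} points. Put $\Lambda=\log^8n$ and $n'=n-\Lambda^2$. Consider a pair that is not in $M$ and not inside $R$, and the region $[0,\Lambda]^2$ minus its box, of area $z$. Under $\PP^*$, the true point lies in this region with probability $z/(n'+z)\le1-e^{-z/n'}$. So we can add dummy points at random, independently for each pair, in such a way that the points in the region form a Poisson process of intensity $1/n'$. Given all these processes, a point that is alone on its pair is a dummy with probability at most $\Lambda^2/n$. We also add dummy arcs $(i,j)$ within $V$, at the same intensity, for $j\in\{i,M(i)\}$ and for $X_{ij}>\Lambda$. From now on the algorithm treats dummy and true points alike.

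Under $\PP^*$, given $(\Pi,x)$, the successive arcs from each $i\in V$ into $V$ are now independent \emph{draws} $(\xi,j,v)$. The \emph{gap} $\xi$ is the increase in $X_{ij}$, and is exponential with rate $x(V)/n'$. The head $j$ has probability $x_j/x(V)$. The value $v=X_{ji}$ is uniform on $[0,x_j]$. The arcs from $V$ into $R$ form an independent Poisson process. So do the \emph{upper} points, which are those with $X_{ij}>x_i$ and $X_{ji}>x_j$.

\paragraph{Phase 1: propose.} Choose $r$ free pairs of $M$, the \emph{source pairs}, each with a member $j$ such that $x_j\le\kappa$. Call $j$ a \emph{vacancy}. Each source pair starts a \emph{line}, whose current agent is initially $M(j)$. Every $j\in V$ that is not a vacancy initially holds $M(j)$, and $a_i=x_i$ for all $i$.

In each of $T=\lceil4\lambda n/r\rceil$ rounds, every line makes one \emph{step}, in a fixed order. The current agent $i$ takes its next draw $(\xi,j,v)$, increases $a_i$ by $\xi$, and proposes to $j$. The receiver $j$ keeps the best agent that it has seen. If $j$ is a vacancy, the line \emph{dies}. Otherwise the agent rejected by $j$ becomes the current agent of the line. A dead line continues to make steps with independent draws, but these have no effect. Thus the draws of all $rT$ steps are independent and identically distributed.

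\paragraph{Phase 2: replay what is needed.} An odd cycle $Q$ is \emph{reached} if there is an arc $(i,s)$ with $i\in V$, $s\in Q$ and $X_{is}\le a_i$. For each $Q$, choose such an arc $(i_Q,s_Q)$ uniformly at random. Let $\tau_Q$ be the step in which $a_{i_Q}$ passed $X_{i_Qs_Q}$.

The \emph{cone} of a step is the smallest set of steps that contains it and that contains, with any step, all earlier steps with the same line or the same head. Return to the initial state, and replay only the cones of the steps $\tau_Q$, omitting these steps themselves. Since cones are closed in this way, the replayed steps have the same effect as before whenever the cones are disjoint.

Call an agent a \emph{receiver} if it gets a proposal in the replay. The \emph{proposers} are the $M$-partners of the receivers, and both members of the source pair of each line that meets these cones. Match each receiver to the agent that it keeps. Match $i_Q$ to $s_Q$, and match the rest of $Q$ in consecutive pairs. Keep the pairs of $M$ that contain no proposer. The proposers that remain unmatched are the \emph{leftovers}.

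\paragraph{Phase 3: pair up the leftovers.} Grow a binary tree of depth $g=\lceil0.55\log_2n\rceil$ from each leftover, starting at the position that it has after the replay. A node is an agent, and is expanded by following a chain that starts with this agent. The current agent $i$ of the chain inspects its next draw, with head $j$.
\begin{itemize}
\item If $\{i,j\}$ is not free, the chain continues with $M(j)$, from its first draw.
\item If $\{i,j\}$ is free, then $i$ also inspects its following draw, with head $j'$. The node gets the two children $M(j)$ and $M(j')$, which start from their first draws.
\end{itemize}
The node is abandoned if an inspected head lies in a pair of $M$ that was met earlier in this phase.

Call a node $i$ at depth $g$ \emph{open} if its first draw has gap at least $1$. Group the trees in twos. In each group, search in a fixed order for open nodes $i$ and $i'$, one from each tree, with an upper point in $(x_i,x_i+1)\times(x_{i'},x_{i'}+1)$. Match $i$ to $i'$. On the two routes from the leftovers to $i$ and $i'$, match each earlier agent to the head through which the route continues. These heads now also count as receivers, and their $M$-partners as proposers. Output the result if it is an $F$-stable matching of $I$.

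\subsection{Analysis}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Each phase takes polynomial time. In Claims \ref{cl:advance}--\ref{cl:repair} we work under $\PP^*$, given a typical $(\Pi,x)$, and run the three phases from $\Pi$.

\begin{claim}
\label{cl:advance}
W.o.p.\ Phase 1 ends with $\sum_{i\in V}(a_i-x_i)\ge\lambda n$ and $\max_ia_i\le2\log^7n$.
\end{claim}
\begin{proof}
\renewcommand{\qedsymbol}{$\blacksquare$}
A line draws a vacancy with probability at most $Tr\kappa/x(V)\to4\lambda\kappa<1/2$, independently of the other lines. So w.o.p.\ half of the lines survive. They make at least $2\lambda n$ steps, whose gaps sum to at least $\lambda n$.

The heads with $x_j\le6$ have total $x$-value at least $n/2$. So w.o.p.\ the heads that are never drawn have total $x$-value $\Omega(n)$, and each proposal is kept with probability $\Omega(1)$. A given agent is displaced with probability at most $2L/n$ per step. Hence w.o.p.\ no agent makes more than $\log^5n$ steps. All gaps are w.o.p.\ at most $\log^2n$.
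\end{proof}

We next make the choice of the steps $\tau_Q$ easier to handle. Condition on Phase 1 and on every odd cycle being reached. The arcs into $R$ are Poisson, so the $\tau_Q$ are independent. Each is a step of a living line, chosen with probability proportional to its gap, and the position of the arc in that gap is uniform. The arcs into $R$ that were not chosen are dominated by a fresh copy of their Poisson process. This is because a Poisson variable conditioned to be positive, minus one, is dominated by the original variable.

So, to bound the probability that all cycles are reached but the algorithm fails, we may sample the $\tau_Q$ from this law directly. \emph{Mark} each step independently with probability $\log^{10}n/n$. Go through the marked steps in random order, and accept a step of a living line with probability $\xi/\log^2n$. Assign the accepted steps to the odd cycles in turn. W.o.p.\ enough steps are accepted. The resulting law differs from the required one by $n^{-1+o(1)}$, the cost of sampling without replacement. The marks are independent of the draws.

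Let $\cK$ be the union of the cones of all marked steps. For each of these cones, \emph{list} the source pair of each of its lines and the $M$-pair of each of its distinct heads. An agent that makes a step in a cone belongs to a pair listed for that cone.

\begin{claim}
\label{cl:cones}
With probability $1-O(n^{-0.9})$, we have $|\cK|\le n^{0.01}$, no pair is listed twice, and within $\cK$ no agent draws the same head twice or draws a member of its own $M$-pair.
\end{claim}
\begin{proof}
\renewcommand{\qedsymbol}{$\blacksquare$}
Expose the marks and draws backwards in time. Let $\mathcal L$ and $\mathcal H$ be the sets of lines and heads of the steps of $\cK$ found so far. The next step is in $\cK$ exactly if it is marked, its line is in $\mathcal L$, or its head is in $\mathcal H$.

Group the rounds into blocks of $D=\lfloor\sqrt{n/r}/8\rfloor$, and put $h_p=2^p\log^{20}n$. We show by induction that w.o.p.\ $|\mathcal L|\le h_p$ and $x(\mathcal H)\le6Dh_p$ after $p$ blocks. Consider block $p$, for as long as these two bounds hold. The marked steps and the lines of $\mathcal L$ make at most $Dh_p$ draws. Each adds at most $L$ to $x(\mathcal H)$, and at most $2+o(1)$ on average. So w.o.p.\ they add at most $3Dh_p$, which preserves the second bound. The expected number of lines that join through a head in $\mathcal H$ is at most $rD\cdot6Dh_p/x(V)\le h_p/10$. There are $O(\log^{10}n)$ marks. So w.o.p.\ fewer than $h_p/2$ lines join, which preserves the first bound.

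The number of blocks is $(64+o(1))\lambda/(\alpha\sqrt\kappa)\le0.013\log n$. Hence $|\cK|\le T|\mathcal L|\le n^{0.01}$.

Call a step a \emph{coincidence} if at least two of the following hold when it is exposed:
\begin{itemize}
\item it is marked;
\item the source pair of its line is already listed;
\item its head lies in a listed pair or in the source pair of its line.
\end{itemize}
At most $2n^{0.01}$ pairs are listed, and each line has $T=O(\log^2n)$ steps. So the expected number of coincidences is at most $n^{-0.98+o(1)}$.

If there is none, the cones are disjoint and no pair is listed twice. In particular, no agent draws itself, and no agent that starts a line draws its $M$-partner. Suppose that an agent draws a head $j$ that has held or rejected it before. Then the earlier step in which $j$ rejected it has its line in $\mathcal L$ and its head in $\mathcal H$, so it is a coincidence.
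\end{proof}

On the event of Claim \ref{cl:cones}, no agent is both a proposer and a receiver, and Phase 2 produces a matching. The number of leftovers is at most $3n^{0.01}$. It is even, because $n$ is even.

\begin{claim}
\label{cl:repair}
The probability that every odd cycle is reached but the algorithm fails is $O(n^{-0.4})$.
\end{claim}
\begin{proof}
\renewcommand{\qedsymbol}{$\blacksquare$}
\emph{Fresh draws.} Phase 3 inspects draws that may have been used in Phase 1, so we first show that they can be treated as fresh. Condition on the marks, on $\cK$ and its draws, and on the choice of the $\tau_Q$. The remaining steps have independent draws, each conditioned only to avoid the heads of later steps of $\cK$.

We can generate them as follows. Give each agent a \emph{stack} of fresh draws. When an agent makes a step outside $\cK$, it takes draws from its stack until one has a permitted head. What is left of the stack after Phase 1 supplies its remaining arcs. An agent's steps in $\cK$ precede its other steps. So its subsequent arcs agree with its stack, up to the first entry whose head lies in a listed pair.

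All steps that a leftover makes in $\cK$ have been replayed, and agents of unlisted pairs make no steps in $\cK$. We may therefore run Phase 3 on the stacks, provided that no inspected head lies in a listed pair.

\emph{The trees grow.} Two consecutive draws end a chain with probability at least
\[
\sum_{j\in V}\frac{x_j}{x(V)}\cdot\frac{nf_{M(j)}}{x(V)}\ge\frac{\alpha^2}3 .
\]
So w.o.p.\ every chain has at most $\log^5n$ draws, and at most $n^{0.57}$ draws are inspected in total. The probability that one of them has its head in a listed pair is $O(n^{-0.41})$.

Each node is abandoned with conditional probability at most $n^{-0.42}$. So a tree loses, on average, a fraction at most $gn^{-0.42}$ of its $2^g$ nodes at depth $g$. By Markov's inequality, the probability that some tree loses half of them is $O(n^{-0.4})$. Otherwise, w.o.p.\ every tree has at least $n^{0.55}/10$ open nodes. The number of suitable upper points between two trees is then Poisson with mean at least $n^{0.1}/100$. So w.o.p.\ Phase 3 ends with a perfect matching.

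Let $y_i$ be agent $i$'s coordinate of the point used to match it. Proposers have $x_i<y_i\le\Lambda$, and all other agents have $y_i\le x_i$. Both the number of proposers and the sum of $y_i-x_i$ over them are at most $n^{0.02}$.

\emph{The points used are true.} Consider an arc $(i,j)$ that is drawn in $\cK$ or inspected in Phase 3. By Claim \ref{cl:cones}, no two arcs drawn in $\cK$ lie on the same pair. An inspected arc falls on the pair of an arc already exposed with probability at most $n^{-0.98}$. Any other second point on the pair is an upper point or, w.o.p., one of the first $\Lambda^2$ stack entries of $i$ or $j$. This has probability at most $n^{-1+o(1)}$. So, with probability $1-O(n^{-0.4})$, all these arcs are alone on their pairs.

In the same way, the upper points between open nodes are alone on their pairs, as w.o.p.\ there are at most $n^{0.15}$ of them. The probability that some pair between $V$ and $R$ has two points is at most $n^{-1/2+o(1)}$. A point that is alone on its pair is a dummy with probability at most $\Lambda^2/n$. So we may assume that all points used by the matching are true.

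\emph{Stability.} The probability that some proposer $i$ has an arc $(i,s)$ with $s\in R$ and $X_{is}<y_i$ is at most $n^{0.02}x(R)/n'=O(n^{-0.47})$. The probability that two proposers have an upper point with $X_{ij}<y_i$ and $X_{ji}<y_j$ is $O(n^{-0.96})$. Assume that neither occurs, and let $\{i,j\}$ be a blocking pair. As $\Pi$ is stable, we may assume that $x_i\le X_{ij}<y_i$, so $i$ is a proposer.

If $j=M(i)$, then $j$ is not a receiver, since receivers have $y_j<x_j$. So $\{i,j\}$ is a source pair, and is free. Otherwise, by our assumptions, $(i,j)$ is an arc into $V$ that $i$ has passed. If $i$ proposed along it in the replay, then $y_j\le X_{ji}$, and the pair does not block. So $i$ passed it in Phase 3, and it is free. The matching is therefore $F$-stable.
\end{proof}

We return to the random instance $I$. By Lemma \ref{lem:plant}, w.h.p.\ the conclusion of Claim \ref{cl:advance} holds for the run from $\Pi(I)$, and the event of Claim \ref{cl:repair} does not occur. It remains to bound from below the probability that all odd cycles are reached.

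Fix a pattern $\Pi$. Condition on its stability, on $x$, on the points inside $R$, and on all true and dummy points inside $V$. This determines Phase 1 when it is run from $\Pi$. Suppose that the conclusion of Claim \ref{cl:advance} holds. For $i\in V$ and $s\in R$, put $Y_{is}=X_{is}$ if $X_{si}<x_s$, and $Y_{is}=\infty$ otherwise. These variables are independent.

Let $\mathcal E$ be the event that every odd cycle contains an $s$ with $Y_{is}\le a_i$ for some $i$. It implies that all odd cycles are reached, and it is decreasing in $Y$. Since $Y_{is}\le a_i$ has conditional probability at least $x_s(a_i-x_i)/n$, the event $\mathcal E$ has conditional probability at least $\prod_Q(1-e^{-\lambda x(Q)})$.

Any other reduced stable partition has the same odd cycles. If its predecessor values are $x'$, then its stability depends on $Y$ only through the conditions $Y_{is}>x_i'$. So the event $\Pi=\Pi(I)$, which says that no earlier pattern is stable, is also decreasing in $Y$. By Harris's inequality \cite{Harris}, two decreasing events in independent variables are positively correlated.

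Now average over the conditioning and sum over $\Pi$. The algorithm succeeds with probability at least $\EE\prod_Q(1-e^{-\lambda x(Q)})-o(1)$. By Lemma \ref{lem:cycles}(ii), this is $\Psi(\lambda)-o(1)$.
\end{proof}

\subsection{The Thresholds}

\begin{corollary}
\label{cor:conf}
Let $n$ be even, and fix $c$ conformists independently of the random instance. Let $P$ be the probability that a deviator-stable matching exists.
\begin{enumerate}[label=(\roman*)]
\item If $c=o(n/\log n)$, then $P\to0$.
\item If $c=\omega(n/\log n)$, then $P\to1$, and w.h.p.\ a randomised polynomial-time algorithm finds a perfect deviator-stable matching.
\item There are absolute constants $c_1,c_2>0$ such that, if $c\sim\gamma n/\log n$ for a fixed $\gamma\le\gamma_0/2$, then $c_1\sqrt\gamma\le P\le c_2\sqrt\gamma$ for all large $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $|F|=\binom c2$, and every agent lies in fewer than $c$ free pairs. For (i), apply Theorem \ref{thm:few} with arbitrarily small $\gamma$. For (ii), run the algorithm of Theorem \ref{thm:many} for $\gamma=1,\dots,\lfloor\log n\rfloor$ and keep any output. The theorem applies to each fixed one of these values. For (iii), apply Theorem \ref{thm:few} with $2\gamma$ and Theorem \ref{thm:many} with $\gamma$, and use $\Psi(\lambda)\sim e\sqrt\lambda$.
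\end{proof}

A matching is \emph{socially stable} with respect to a social network if no two adjacent agents block it.

\begin{corollary}
\label{cor:social}
Let $n$ be even. Let each pair be absent from the social network with probability $\varepsilon$, independently of the other pairs and of the random instance. If $\varepsilon\log^2n\to0$, then w.h.p.\ there is no socially stable matching. If $\varepsilon\log^2n\to\infty$, then w.h.p.\ one can be found in randomised polynomial time.
\end{corollary}
\begin{proof}
Let $F$ be the set of absent pairs. By Chernoff's bound, w.h.p.\ $F$ satisfies the hypotheses of Theorem \ref{thm:few} for any fixed $\gamma\le\gamma_0$ in the first case, and those of Theorem \ref{thm:many} for any fixed $\gamma$ in the second. Now argue as in Corollary \ref{cor:conf}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We asked how many agents must refrain from initiating deviations before a random roommates instance has a matching that nobody will upset. The answer is of order $n/\log n$. Well above this number, the problem that is {\sf NP-complete} in the worst case can be solved efficiently on almost all instances. Table \ref{table:results} collects the results.

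\begin{table}[htb]
\centering
\small
\caption{Probability of existence for even $n$ and uniformly random complete preferences. The conformists and the absent pairs are independent of the preferences.}
\label{table:results}
\begin{tabular}{llll}
\toprule
Model & Range & Probability & Reference\\
\midrule
Classical stability & & at most $n^{-1/17}$ & \cite{CM}\\
\midrule
$c$ conformists & $c=o(n/\log n)$ & $o(1)$ & Corollary \ref{cor:conf}\\
& $c\sim\gamma n/\log n$, $\gamma$ small & $\Theta(\sqrt\gamma)$ & Corollary \ref{cor:conf}\\
& $c\sim\gamma n/\log n$, $\gamma$ large & $1-O(\gamma^{-4})$ & Theorem \ref{thm:many}\\
& $c=\omega(n/\log n)$ & $1-o(1)$ & Corollary \ref{cor:conf}\\
\midrule
Pairs absent with probability $\varepsilon$ & $\varepsilon=o(1/\log^2n)$ & $o(1)$ & Corollary \ref{cor:social}\\
& $\varepsilon=\omega(1/\log^2n)$ & $1-o(1)$ & Corollary \ref{cor:social}\\
\bottomrule
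\end{tabular}
\end{table}

Several questions remain open. Our upper and lower bounds are values of the same function $\Psi$, but at arguments that differ by a large constant factor. Does the probability converge when $c\sim\gamma n/\log n$, and to what? When $n$ is odd, some agent must stay unmatched, and our results do not cover this case. It would also be useful to know what replaces Theorem \ref{thm:few} when a few agents lie in very many free pairs, and how the threshold changes when preferences are correlated.

\begin{thebibliography}{99}
\small
\bibitem{AIKMP} G. Askalidis, N. Immorlica, A. Kwanashie, D. F. Manlove and E. Pountourakis. Socially stable matchings in the Hospitals/Residents problem. In \emph{Proceedings of WADS}, 2013.
\bibitem{CF} K. Cechl\'arov\'a and T. Fleiner. Stable roommates with free edges. Technical report, Egerv\'ary Research Group, 2009.
\bibitem{CM} B. Chin and M. Michelen. The random stable roommates problem typically has no solution. arXiv:2601.07612, 2026.
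\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.
\bibitem{GKM} F. Glitzner, A. Kwanashie and D. Manlove. Stable matching with deviators and conformists. arXiv:2601.18573, 2026.
\bibitem{GM} F. Glitzner and D. Manlove. Structural and algorithmic results for stable cycles and partitions in the roommates problem. arXiv:2406.00437, 2024.
\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.
\bibitem{Irving} R. W. Irving. An efficient algorithm for the ``stable roommates'' problem. \emph{Journal of Algorithms}, 6, 1985.
\bibitem{Knuth} D. E. Knuth. \emph{Mariages stables}. Les Presses de l'Universit\'e de Montr\'eal, 1976.
\bibitem{MW} D. G. McVitie and L. B. Wilson. The stable marriage problem. \emph{Communications of the ACM}, 14, 1971.
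\bibitem{Mertens} S. Mertens. Random stable matchings. \emph{Journal of Statistical Mechanics: Theory and Experiment}, 2005.
\bibitem{MR} G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In \emph{Proceedings of FOCS}, 1985.
\bibitem{NO} H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In \emph{Proceedings of FOCS}, 2008.
\bibitem{P93} B. Pittel. The ``stable roommates'' problem with random preferences. \emph{Annals of Probability}, 21, 1993.
\bibitem{P19} B. Pittel. On random stable partitions. \emph{International Journal of Game Theory}, 48, 2019.
\bibitem{PI} B. Pittel and R. W. Irving. An upper bound for the solvability probability of a random stable roommates instance. \emph{Random Structures and Algorithms}, 5, 1994.
\bibitem{PR} B. Pittel and K. Rudov. Stable matchings with switching costs. arXiv:2507.14362, 2025.
\bibitem{Tan} J. J. M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. \emph{Journal of Algorithms}, 12, 1991.
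\end{thebibliography}

\end{document}
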